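\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ZQ}{\mathbb{Z}_Q}
\newcommand{\unit}{\mathbf{e}}

\title{Sampling Unevenly Distributed Data without Communication --\\
Shorter Labels than Prefix Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $p\ge3$ processors hold $N$ elements, and that each knows $N$ and
its own number of elements. What else must a processor be told, once, so that
any number of exactly uniform samples without replacement can be drawn from
shared randomness with no communication? A prefix sum of about $\log N$ bits is
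enough. We show that, if the local sizes are within a constant factor of $N/p$,
centrally computed labels of $\Oh{\log N/\log p}$ bits suffice with high
probability. This is a constant when $N$ is polynomial in $p$. Up to a factor
$1+\varepsilon$ and an additive constant, the optimal mean label length for such
inputs is $\alpha_p\log(N/p)$, with an explicit $\alpha_p\sim1/\ln p$. For
arbitrary local sizes and fixed $p$, the optimal length of the longest label is
$(\alpha_{\min\{p,10\}}+o(1))\log N$. This factor grows from about $0.1588$ for
three processors to about $0.2706$ for ten, and then stays there. Optimality
refers to schemes that support all sample sizes, and rests on an inequality of
Kane, Tao, and Ivanisvili.
\end{abstract}

\section{Introduction}

Data that is spread over the processing elements (PEs) of a parallel machine
is often sampled many times, and it is desirable that the PEs do this without
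talking to each other. \citet{SLHSD18} showed how to draw a uniform sample of
$n$ out of $N$ elements in this way when the data is spread evenly. All PEs
follow the same recursion and take their random deviates from a common hash
function. After a filtering or partitioning step, however, the local sizes
$L_1,\ldots,L_p$ differ and are known only to their owners. For this case,
Sanders et al.\ pass sample counts down a tree of PEs. The repeated
communication can be avoided by telling PE $i$ the prefix sum
$L_1+\cdots+L_{i-1}$ once. Each PE then keeps about $\log N$ bits of
information on the others.\footnote{Logarithms are binary unless written
$\ln$, and $a..b$ denotes the integers from $a$ to $b$.}

We ask how much of this information a PE really needs. For two PEs, knowing $N$
and the local size is enough. For more PEs, the answer is governed by the
numbers
\begin{equation}\label{eq:alpha}
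 \rho_k=1+\frac{(k-1)\ln\frac{k}{k-1}}{\ln k}
 \qquad\text{and}\qquad
 \alpha_k=\frac{k-1}{k}\,\rho_k-1\qquad(k\ge2).
\end{equation}

Section~\ref{s:prelim} defines the model and reviews earlier work.
Section~\ref{s:main} treats balanced inputs, whose sizes are within a constant
factor of $N/p$, and replaces the prefix sum by a label of
$\Oh{\log N/\log p}$ bits. The idea is that a PE can use the digits of its own
size as addresses, so that its label only has to resolve conflicts.
Section~\ref{s:general} reduces the mean label length for balanced inputs to
$(1+\varepsilon)\alpha_p\log(N/p)+\Oh{1}$. It also achieves
$(\alpha_{\min\{p,10\}}+o(1))\log N$ bits for arbitrary sizes and fixed
$p\ge3$. Section~\ref{s:lower} proves that both constants are optimal for
exact samplers that support $n=1$, and gives a bound for other sample sizes.
Section~\ref{s:conclusion} discusses limitations and open questions.

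\section{Preliminaries and Related Work}\label{s:prelim}

\begin{table}[b]
\centering\small
\caption{Label lengths for $p\ge3$ PEs, where $M=N/p$.\label{tab:overview}}
\begin{tabular}{llll}\toprule
Source & Inputs & Measure & Bits\\\midrule
prefix sums & all & longest & $\log N+\Oh{1}$\\
Theorem~\ref{thm:main} & balanced & longest, with high prob. & $\Oh{\log N/\log p}$\\
Theorem~\ref{thm:mean} & balanced & mean & $\le(1+\varepsilon)\alpha_p\log M+\Oh{1}$\\
Theorem~\ref{thm:lower}(a) & balanced & mean & $\ge\alpha_p\log M-\Oh{1}$\\
Theorem~\ref{thm:arbitrary} & all, $p$ fixed & longest & $\le(\alpha_{\min\{p,10\}}+o(1))\log N$\\
Theorem~\ref{thm:lower}(c) & all & longest & $\ge\alpha_{\min\{p,10\}}\log N-\Oh{1}$\\\bottomrule
\end{tabular}
\end{table}

PE $i\in1..p$ holds $L_i\ge0$ elements. It knows $i$, $L_i$, $p$, and
$N=\sum_jL_j\ge1$. We put $M=N/p$ and call the input $L=(L_1,\ldots,L_p)$
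\emph{balanced} if $M/\beta\le L_i\le\beta M$ for all $i$. Here $\beta>1$ is an
arbitrary constant, on which our $\mathcal O$-terms may depend. All PEs share
two independent, fully random hash functions, $g$ for the setup and $h$ for
sampling.

A \emph{scheme} has two parts. An encoder sees $L$ and $g$ and gives each PE a
bit string $a_i$, its \emph{label}. Later, PE $i$ selects some of its elements
as a function of $i$, $L_i$, $a_i$, $g$, $h$, and $n$. The scheme is
\emph{correct for $n$} on an input if, for almost every fixed $g$, the selected
elements of all PEs form a uniformly random $n$-subset when $h$ is random.
Independent choices of $h$ thus give independent samples from the same labels.
Private random bits can be regarded as part of $h$.

Labels are self-delimiting: for fixed $g$, $i$, and $L_i$, the labels that can
occur form a prefix-free set. The \emph{mean length} on an input is the
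expectation of $\frac1p\sum_i|a_i|$ over $g$. This is a model of advice in the
spirit of \citet{FIP06}. We are not aware of earlier work on advice for
sampling from unevenly distributed data. Table~\ref{tab:overview} lists our
bounds.

\paragraph*{Algorithms R and P}
Algorithm~R of \citet{SLHSD18} halves the range $1..N$, draws the number of
samples in the left half from a hypergeometric distribution, and recurses.
Their parallel Algorithm~P obtains these deviates by hashing the name of the
subproblem, and each PE follows only the calls that concern it. The method is
also used for graph generation \citep{Funke19} and weighted sampling
\citep{HS19}. As in that work, we charge constant expected time for
arithmetic, hashing, and generating a deviate.

\paragraph*{Numberings}
A \emph{numbering scheme} lets PE $i$ compute, from $i$, $L_i$, $a_i$, and $g$,
a set $A_i$ of size $L_i$ such that $A_1,\ldots,A_p$ partition $1..N$. Prefix
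sums are the standard example. Every numbering scheme yields a scheme that is
correct for all $n$. PE $i$ identifies its elements with the numbers in $A_i$
and runs Algorithm~R with hashed deviates, skipping ranges that miss $A_i$. A
range inside $A_i$ concerns no other PE and is handled by a linear time
sequential sampler. If $A_i$ consists of $m\ge1$ intervals, the PE visits
$\Oh{m\log N}$ ranges, so its expected time is $\Oh{m\log N+nL_i/N}$. All our
upper bounds are numbering schemes.

\paragraph*{Perfect Hashing}
A minimal perfect hash function gives each key of a set its own number, leaving
no gaps. This takes about $\log e$ bits per key \citep{FK84}; see
\citet{Survey25} for a survey. A numbering is a weighted relative in which key
$i$ needs exactly $L_i$ numbers. For objects of variable size, Elias--Fano
coding \citep{Elias74} stores all offsets in a shared structure of
$\log M+\Oh{1}$ bits per object. PaCHash \citep{KLS23} has a smaller index, but
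finds the exact position of an object by scanning stored data. Our PEs can read
neither a shared index nor the data of others. Instead, they know their own
sizes.

\paragraph*{Counting Partitions}
\citet[Theorem~1]{Iva17}, extending the case $k=3$ of \citet{KT17}, proved
that nonnegative functions $f_1,\ldots,f_k$ on the subsets of a finite set
$\Omega$ satisfy
\begin{equation}\label{eq:iva}
 \sum_{S_1\sqcup\cdots\sqcup S_k=\Omega}\ \prod_{i=1}^kf_i(S_i)
 \ \le\ \prod_{i=1}^k\Bigl(\sum_{S\subseteq\Omega}f_i(S)^{\rho_k}\Bigr)^{1/\rho_k},
\end{equation}
where parts may be empty. The constant $\rho_k$ comes from these papers.
Partitions into parts of equal size show that it cannot be improved, and
Section~\ref{ss:few} turns this known example into a scheme.

\section{Numbering Digit by Digit}\label{s:main}

We satisfy the demands $L_i$ one digit at a time, starting with the least
significant one. Section~\ref{ss:N} describes this framework.
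Section~\ref{ss:E} handles a digit of $\Theta(\log p)$ bits with a constant
number of label bits.

\subsection{The Framework (Algorithm N)}\label{ss:N}

A \emph{divider} for $k$ PEs has a \emph{modulus} $Q\ge2$ and a \emph{width}
$W$. Given residues $x_1,\ldots,x_k\in\ZQ$ with $\sum_ix_i\equiv W$, it
partitions the \emph{block} $1..W$ into \emph{shares} $B_1,\ldots,B_k$ with
$|B_i|\equiv x_i\pmod Q$. It also produces self-delimiting \emph{hints} such
that $B_i$ is determined by $i$, $x_i$, $g$, and the $i$-th hint. The divider
has \emph{spread} $s$ if always $|B_i|\le sQ$.

Algorithm~N hands out $1..N$ from left to right in \emph{units} of $U$
consecutive numbers. PE $i$ still needs $R_i$ units, and $R=\sum_iR_i$ units
are left. All PEs know $U$ and $R$, and PE $i$ knows $R_i$. Initially, $U=1$
and $R_i=L_i$.

A \emph{round} applies one divider, using a fresh part of $g$. First, PE~1
receives the next $(R-W)\bmod Q$ units, so that the remaining demands sum to $W$
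modulo $Q$. Then the next $W$ units are divided, with these demands as
residues. Now all demands are multiples of $Q$, and we replace $U$ by $QU$. No
PE receives more than $(s+1)Q$ units, so the round is possible whenever
\begin{equation}\label{eq:legal}
 R_i\ge(s+1)Q\quad\text{for all }i.
\end{equation}
A label is the concatenation of the hints. Figure~\ref{fig:N} shows how it is
decoded.

\begin{figure}[t]
\begin{tabbing}
\hspace{1.5em}\=\hspace{1.5em}\=\kill
\textbf{Function} $\mathit{number}(i,L_i,a_i)$\\
\>$(U,R,R_i,A_i):=(1,N,L_i,\emptyset)$\`// the last $RU$ numbers are free\\
\>\textbf{for} each round, with modulus $Q$ and width $W$, \textbf{do}\\
\>\>$z:=(R-W)\bmod Q$\\
\>\>\textbf{if} $i=1$ \textbf{then} (add the first $z$ free units to $A_i$;\ $R_i:=R_i-z$)\\
\>\>$R:=R-z$\\
\>\>compute $B_i$ from $R_i\bmod Q$ and the next hint in $a_i$\\
\>\>add the free units at positions $B_i$ to $A_i$\\
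\>\>$(U,R,R_i):=(QU,\ (R-W)/Q,\ (R_i-|B_i|)/Q)$\\
\>add the free units named by the rest of $a_i$ to $A_i$\`// final step\\
\>\textbf{return} $A_i$
\end{tabbing}
\caption{Algorithm~N as executed by PE $i$.\label{fig:N}}
\end{figure}

Suppose that the input is balanced and that all dividers have spread $s$. We
perform a round only if the new unit is at most
\[
 U^*=\frac{M}{4\beta(s+1)}.
\]
The unit at least doubles in each round, so a PE receives at most
$2(s+1)U^*=M/(2\beta)$ numbers in all rounds together. Its remaining demand
therefore stays between $M/(2\beta)$ and $\beta M$ numbers. In particular,
\eqref{eq:legal} holds before each round.

The \emph{final step} is applied once $U^*/U=\Oh{1}$. The $R_i$ are then
positive integers of size $\Oh{1}$, within a factor $2\beta^2$ of each other.
We cut the remaining units into $p$ bins of $\floor{R/p}$ or $\ceil{R/p}$
units. By Lemma~\ref{lem:transport} below, the units can be distributed so that
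each PE draws only on a fixed set of $\Oh{1}$ bins. A bit mask of constant
length tells it which units it gets.

\subsection{Hints of Constant Length (Divider E)}\label{ss:E}

The blocks of our dividers are made of \emph{pieces}, which are intervals
(possibly empty) handed out as a whole, and of \emph{links}. For $i\in1..k-1$,
link $i$ is an interval of length $Q$. Cutting it at $c_i\in0..Q-1$ gives $c_i$
numbers to PE $i$ and the others to PE $i+1$. With $c_0=c_k=0$, PE $i$ gets at
most $2Q$ numbers from links, and their count is $c_i-c_{i-1}$ modulo $Q$.
Every vector in $\ZQ^k$ with sum zero arises from exactly one choice of cuts.
For uniformly random cuts, its first $k-1$ entries are independent and uniform.

Divider~E (for expander) serves $p$ PEs and has any modulus
$2\le Q\le p^{1/6}$. PE $i$ has \emph{type} $\tau_i=i\bmod Q$. Let $m_d$ be the
number of PEs of type $d$, so $|m_d-p/Q|\le1$. The block consists of the links
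and, for each $j\in1..p$, a \emph{rack} of four pieces of length $\tau_j$. Thus
$W\equiv4\sum_j\tau_j$. Besides its parts of the links, PE $i$ will get three
pieces of length $\tau_i$ and one piece of length
\[
 y_i=(x_i-c_i+c_{i-1}-3\tau_i)\bmod Q.
\]
Its share then has the right residue. For all cuts, we have
\begin{equation}\label{eq:sum}
 \textstyle\sum_iy_i\equiv\sum_i\tau_i\pmod Q.
\end{equation}
A \emph{trial} consists of four steps. If it fails, the encoder starts a new
one with fresh values of $g$.

\medskip\noindent\textit{Step 1: Random cuts.}
We take the cuts from $g$ and consider the pairs $(y_{2j-1},y_{2j})$ with
$2j<p$. The trial fails unless
\begin{enumerate}
\item[(i)] for each $d\in1..Q$, the number
 $Z_d=|\{i:\tau_i<d\}|-|\{i:y_i<d\}|$ satisfies $|Z_d|\le p^{3/5}$, and
\item[(ii)] each value in $\ZQ^2$ is taken by at least $2p^{3/5}$ pairs.
\end{enumerate}

\noindent\textit{Step 2: Repairing the histogram.}
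We change some cuts so that exactly $m_d$ of the $y_i$ equal $d$, for every
$d$. Increasing $c_{2j-1}$ by one modulo $Q$ turns the $j$-th pair from $(a,b)$
into $(a-1,b+1)$ and affects nothing else. Write $\unit_a$ for the unit vectors
indexed by $a\in\ZQ$, and let
\[
 v_d=(\unit_{d-1}-\unit_d)+(\unit_1-\unit_0)\qquad(d\in1..Q).
\]
We have $v_1=0$. For $d\in2..Q$, changing a pair $(d,0)$ adds $v_d$ to the
histogram of the $y_i$, and changing a pair $(1,d-1)$ subtracts $v_d$. These
$2(Q-1)$ pair values are all different.

The required change of the histogram is
$\sum_{d=1}^QZ_d(\unit_{d-1}-\unit_d)$. Moreover,
$\sum_dZ_d=\sum_iy_i-\sum_i\tau_i$, so by \eqref{eq:sum} the average $\bar Z$
of the $Z_d$ is an integer. Since $\sum_d(Z_d-\bar Z)=0$ and
$\sum_d(\unit_{d-1}-\unit_d)=0$, the required change equals
\[
 \sum_{d=2}^Q(Z_d-\bar Z)\,v_d.
\]
By (i), each coefficient has absolute value at most $2p^{3/5}$. By (ii), there
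are enough pairs to carry this out while changing each pair at most once.

\medskip\noindent\textit{Step 3: Two choices.}
For every PE $i$ and every $d$, the function $g$ names two independent random
racks with pieces of length $d$. PE $i$ takes one piece from one of its two
racks for $d=y_i$, subject to the rule that at most three pieces leave any
rack. The trial fails if this is impossible. This is the allocation problem of
cuckoo hashing with buckets \citep{DW07}.

\medskip\noindent\textit{Step 4: Emptying the racks.}
Each of the $m_d$ racks of type $d$ still has between one and four pieces, and
together they have $3m_d$. By Lemma~\ref{lem:transport} with $\lambda=4$, every
PE of type $d$ can take three of them from a fixed set of $\Oh{1}$ racks. Now
the entire block is assigned.

\medskip
The hint of a PE starts with the number of trials in unary. It continues with
one bit for Step~2, three bits that select the rack and the piece in Step~3,
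and a bit mask for Step~4. Note that the PE computes $y_i$ by itself. A share
consists of at most six intervals, whose positions follow from the closed form
for $\sum_{i<j}\tau_i$ in constant time. The spread is $6$.

\begin{theorem}\label{thm:main}
For all $p\ge2$ and $N$, there is a numbering scheme for balanced inputs with
the following properties. For every input and every constant $c$, all labels
have $\Oh{\log N/\log p}$ bits with probability at least $1-N^{-c}$. They can be
computed in expected time polynomial in $p$ and $\log N$. Each $A_i$ consists
of $\Oh{\log N/\log p}$ intervals, and each PE finds its part of a sample of any
size $n$ in expected time $\Oh{n/p+\log^2N/\log p}$.
\end{theorem}

\begin{proof}
If $p$ is below a sufficiently large constant, prefix sums have these
properties. So let $p$ be large. We first show that a trial of Divider~E fails
with probability at most $1/p$, whatever the residues are.

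In Step~1, the values $y_1,\ldots,y_{p-1}$ are independent and uniform. Hence
$Z_d$ is within $Q+2$ of a centered sum of $p-1$ independent indicators. The
expected number of pairs with a given value is at least
$(p-2)/(2Q^2)\ge3p^{3/5}$. By Hoeffding's inequality and a union bound, Step~1
fails with probability $e^{-\Omega(p^{1/5})}$.

The random racks of Step~3 are independent of the first two steps. Fix $d$ and
put $m=m_d$. By Hall's theorem, the $m$ PEs with $y_i=d$ can be served unless,
for some $t$, more than $3t$ of them have both choices in one set of $t$ racks.
The probability of this is at most
\[
 \sum_{1\le t\le m/3}\binom mt\binom m{3t}\Bigl(\frac tm\Bigr)^{6t}
 \le\sum_{1\le t\le m/3}\Bigl(\frac{e^4t^2}{27m^2}\Bigr)^t
 \le\frac{e^4}{27m^2}\sum_{t\ge1}t^2\,4^{1-t}=\Oh{m^{-2}}.
\]
Summing over $d$ gives $\Oh{Q^3/p^2}=\Oh{p^{-3/2}}$, which proves the claim.

We run Algorithm~N with $s=6$. In each round, $Q$ is the largest power of two
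not exceeding $\min\{p^{1/6},U^*/U\}$. When $U^*/U<2$, we apply the final step.
There are $T=\Oh{1+\log M/\log p}=\Oh{\log N/\log p}$ rounds. Let
$F=\max\{T,\ceil{2c\log N/\log p}\}$. If $F$ or more trials fail, then at least
$F$ of the first $T+F$ trials fail. This has probability at most
$2^{T+F}p^{-F}\le p^{-F/2}\le N^{-c}$. Otherwise, all labels have $\Oh{T+F}$
bits.

Each round and the final step add $\Oh{1}$ intervals to $A_i$. The sampling
time now follows from Section~\ref{s:prelim}. Apart from counting, the encoder
only has to solve bipartite matching problems of size $\Oh{p}$.
\end{proof}

\begin{lemma}\label{lem:transport}
For every constant $\lambda\ge1$ and every $m$, there is a graph on $1..m$,
with loops, in which each vertex has $\Oh{1}$ neighbors that can be listed in
constant time, and which has the following property. Suppose that every vertex
has a supply and a demand of items, that all these numbers are integers in
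$[u,\lambda u]$ for some $u>0$, and that total supply equals total demand. Then
all demands can be met simultaneously from the supplies of neighbors.
\end{lemma}

\begin{proof}
The Margulis--Gabber--Galil graph on $\mathbb Z_t^2$ is $8$-regular, its edges
are given by affine maps, and its second eigenvalue is at most $5\sqrt2<8$
\citep[Theorem~8.2]{HLW06}. Hence every cut has at least $\gamma$ edges per
vertex on its smaller side, for a constant $\gamma>0$. Take $t=\ceil{\sqrt m}$,
number the $t^2\le4m$ vertices, and merge those that agree modulo $m$. The
result has degree at most $32$, and every set $S$ of at most $m/2$ vertices has
at least $\gamma|S|/32$ neighbors outside $S$. Choose a constant $\ell$ with
$(1+\gamma/32)^\ell\ge\lambda$. Our graph joins all vertices at distance at most
$2\ell$ in the merged graph.

We check Hall's condition. Let $S$ be a vertex set, $\Gamma$ its neighborhood
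in our graph, and $S'$ the complement of $\Gamma$. In the merged graph, the
balls of radius $\ell$ around $S$ and $S'$ are disjoint, so one of them has at
most $m/2$ vertices. If it is the ball around $S$, then
$|\Gamma|\ge\lambda|S|$, and the supply of $\Gamma$ covers the demand of $S$.
Otherwise, there are at least $\lambda|S'|$ vertices outside $S$, so the demand
outside $S$ is at least the supply of $S'$. Subtracting both from the common
total gives the same conclusion.
\end{proof}

For $N$ polynomial in $p$, we thus get labels of constant length and expected
time $\Oh{n/p+\log p}$ per PE, as for Algorithm~P on evenly distributed data.

\section{Generalizations}\label{s:general}

We now aim for the best constant factor and disregard running time. This takes
one divider for large $p$ and another one for small $p$. The latter also
handles inputs that are not balanced.

\subsection{Many PEs (Divider T)}\label{ss:many}

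Divider~T tries hash values until it finds free pieces and stores the number of
attempts, as in the perfect hashing method of \citet{BBD09}. It treats a
constant number $r$ of digits at once. Assume that $p$ is large in terms of
$r$, and let
\[
 D=\floor{p/\log^6p},\qquad Q=D^r,\qquad m=\floor{p/D},\qquad q=\ceil{p/\log^2p}.
\]
The block consists of the links and, for each $t\in0..r-1$ and $d\in0..D-1$, a
\emph{shelf} $(t,d)$ with $m$ pieces of length $dD^t$. The last $q$ PEs are
\emph{helpers}, and the others are \emph{regular}.

We take random cuts from $g$. A regular PE $i$ writes
$(x_i-c_i+c_{i-1})\bmod Q$ in base $D$. If digit $t$ is $d$, it requests a piece
from shelf $(t,d)$. The number of requests for a shelf is binomial with mean at
most $(1-\log^{-2}p)\,p/D$. By a Chernoff bound, it exceeds $m$ with probability
$e^{-\Omega(\log^2p)}$. We draw new cuts until no shelf is overbooked. Writing
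the number of draws in unary costs $\Oh{1}$ expected bits per PE.

The regular PEs are served one after another. For PE $i$, the function $g$
provides a sequence of independent uniform vectors in $(1..m)^r$. Each vector
names one piece on each of the $r$ requested shelves. The PE uses the first
vector whose pieces are all free, and its hint contains the index $\nu_i$ of
this vector. If its shelves have $\varphi_0,\ldots,\varphi_{r-1}$ free pieces,
then $\nu_i$ is geometric with mean $\prod_tm/\varphi_t$. Thus
$\mathrm E[\log\nu_i]\le\sum_t\log(m/\varphi_t)$. The visitors of one shelf see
$m,m-1,\ldots$ free pieces, and therefore
\[
 \sum_i\mathrm E[\log\nu_i]\le rD\log\frac{m^m}{m!}\le rp\log e.
\]
The $\delta$-code of \citet{Elias75} represents $\nu$ with at most
$\log\nu+2\log(1+\log\nu)+1$ bits. This is concave in $\log\nu$, so the indices
contribute at most $r\log e+\Oh{\log(r+1)}$ to the mean hint length.

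For each $t$, exactly $Dm-(p-q)\le q$ pieces remain. We give them to different
helpers. Then we recut the links between helpers from left to right so that
PEs $p-q+1,\ldots,p-1$ obtain their residues. PE $p$ obtains its residue as
well, because $\sum_ix_i\equiv W$. Each helper is told its pieces and cuts
explicitly with $\Oh{r\log p}$ bits, which adds only $\Oh{r/\log p}$ to the mean.

Altogether, Divider~T has spread $3$ and mean hint length at most
$r\log e+\Oh{\log(r+1)}$, with an absolute constant in the $\mathcal O$-term.

\subsection{Few PEs (Divider F)}\label{ss:few}

For a constant number $k$ of PEs, we use $kr$ pieces of random lengths and give
$r$ of them to each PE. The residue of a PE already rules out most subsets of
pieces, and the hint selects among the remaining ones. The analysis is a
collision argument for random subset sums, in the style of \citet{IN96}.

\begin{lemma}\label{lem:few}
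For all $k\ge2$ and $\eta>0$, there is a divider for $k$ PEs that does not use
$g$ and whose hints have a fixed length of at most $(\alpha_k+\eta)\log Q$,
where $Q$ is its modulus.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$, let $r\to\infty$, and put
$Q=\floor{k^{\theta kr/(k-1)}}$. Choose lengths $w_1,\ldots,w_{kr}$
independently and uniformly from $0..Q-1$. Let $\Sigma$ be the set of maps
$\sigma\colon1..kr\to1..k$ that take each value $r$ times, and let
$\Phi(\sigma)\in\ZQ^k$ have the entries $\sum_{j:\sigma(j)=i}w_j$.

For $\sigma,\sigma'\in\Sigma$, consider the graph on $1..k$ with the edges
$\{\sigma(j),\sigma'(j)\}$. The difference $\Phi(\sigma)-\Phi(\sigma')$ is
uniform on the group of vectors that sum to zero on each connected component.
If there are $c$ components, it vanishes with probability $Q^{c-k}$.

Now fix $\sigma$ and a partition of $1..k$ into $c\ge2$ classes of sizes
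$k_1,\ldots,k_c$. For a uniform $\sigma'\in\Sigma$, all edges stay inside the
classes with probability
\[
 \binom{kr}{k_1r,\ldots,k_cr}^{-1}\le(kr+1)^k\,2^{-krH},
 \qquad\text{where }H=\log k-\frac1k\sum_jk_j\log k_j.
\]
By convexity, $x\log x\le\frac{x-1}{k-1}\,k\log k$ for $1\le x\le k$, which
gives $H\ge\frac{c-1}{k-1}\log k$. Since $\theta<1$, the probability is
$o(Q^{1-c})$. The number of partitions does not depend on $r$. Hence, for large
$r$, the expected number of $\sigma'$ with $\Phi(\sigma')=\Phi(\sigma)$ is at
most $2|\Sigma|Q^{1-k}$. Also, for each $i$, the expected number of $r$-subsets
of pieces whose total length agrees with that of $\sigma^{-1}(i)$ modulo $Q$ is
at most $K=1+\binom{kr}{r}/Q$.

Call $\sigma$ \emph{good} if the first of these counts is at most
$8|\Sigma|Q^{1-k}$ and the other $k$ counts are at most $4kK$. By Markov's
inequality, $\sigma$ is good with probability at least $1/2$. Fix lengths for
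which at least half of $\Sigma$ is good. The good maps then attain at least
$Q^{k-1}/16$ of the $Q^{k-1}$ vectors with sum $\sum_jw_j$. Shifting these
vectors by a random vector with sum zero covers any given vector of that sum
with probability at least $1/16$. By a union bound, there is a list of
$\Oh{k\log Q}$ shifts that cover all of them.

The block consists of the $kr$ pieces and the links, so $W\equiv\sum_jw_j$. We
write the residue vector as $\Phi(\sigma)$ plus a shift from the list, with
$\sigma$ good. The pieces are assigned by $\sigma$, and the cuts realize the
shift. The hint of PE $i$ names the shift, from which the PE deduces
$\Phi(\sigma)_i$. It also gives the rank of $\sigma^{-1}(i)$ among the
$r$-subsets with this sum. For fixed $k$, this takes $\log K+\Oh{\log r}$ bits.
Finally,
\[
 \log\binom{kr}{r}\le r\log k+(k-1)r\log\frac k{k-1}=r\rho_k\log k
 =\Bigl(\frac{1+\alpha_k}{\theta}+o(1)\Bigr)\log Q.
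\]
So the hints have at most $((1+\alpha_k)/\theta-1+o(1))\log Q$ bits. Choose
$\theta$ close to $1$ and then $r$ large.
\end{proof}

Together, the dividers cover all values of $p$.

\begin{theorem}\label{thm:mean}
Let $\varepsilon>0$. For all $p\ge3$ and $N$, there is a numbering scheme whose
mean label length on every balanced input is at most
$(1+\varepsilon)\alpha_p\log M+C$, where $C$ depends only on $\beta$ and
$\varepsilon$.
\end{theorem}

\begin{proof}
For large $p$, run Algorithm~N with $s=6$. Use Divider~T as long as the new unit
is at most $U^*$, which gives at most $\log M/(r\log D)$ rounds. Afterwards
$U^*/U<p^r$, so $\Oh{r}$ rounds of Divider~E and the final step complete the
numbering. The mean label length is at most
\[
 \Bigl(\log e+\Oh{\tfrac{\log(r+1)}{r}}\Bigr)\frac{\log M}{\log D}+\Oh{r}.
\]
We have $\log D\sim\log p$, and $\alpha_p\sim\log e/\log p$ by
Lemma~\ref{lem:alpha} below. Choosing $r$ large proves the claim for all $p$
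above some $p_1(\varepsilon)$.

For each of the finitely many other $p$, use Lemma~\ref{lem:few} with $k=p$ and
$\eta=\varepsilon\alpha_p>0$. Modulus and spread are constants. We apply this
divider as long as the new unit is at most $U^*$, which is at most
$\log M/\log Q$ times, and then the final step.
\end{proof}

\subsection{Arbitrary Local Sizes}\label{ss:arbitrary}

Without balance, small PEs are satisfied early and do not take part in the
leading digits. The cost of a digit depends on the number of PEs that are left,
and ten is the most expensive number.

\begin{theorem}\label{thm:arbitrary}
For fixed $p\ge3$ and $N\to\infty$, there are numbering schemes for all inputs
that do not use $g$ and whose labels have at most
$(\alpha_{\min\{p,10\}}+o(1))\log N$ bits.
\end{theorem}

\begin{proof}
Let $\eta>0$. For each $k\in2..p$, fix a divider from Lemma~\ref{lem:few}, with
modulus $Q_k$ and spread $s_k$. Put $C=\max_k(s_k+1)Q_k$. Initially, all PEs are
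active. While $k\ge2$ PEs are active, we proceed as follows. If an active PE has
$R_i<C$, it receives the next $R_i$ units and retires. Otherwise,
\eqref{eq:legal} holds for the active PEs, and we perform a round among them
with the divider for $k$. The last active PE takes all remaining numbers.

The unit never exceeds $N$. Hence there are at most $\log N$ rounds, and the
hints of any PE have at most $(\max_{k\le p}\alpha_k+\eta)\log N$ bits in total.
Every label starts with a list of all retirements, giving for each the number
of preceding rounds, $i$, and $R_i$. This takes $\Oh{\log\log N}$ bits and lets
every PE keep track of $U$, $R$, and the active set. The claim follows from
Lemma~\ref{lem:alpha}, as $\eta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:alpha}
We have $\alpha_k>0$ for $k\ge3$, $\alpha_k\sim1/\ln k$ for $k\to\infty$, and
$\max_{2\le k\le p}\alpha_k=\alpha_{\min\{p,10\}}$.
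\end{lemma}

\begin{proof}
From \eqref{eq:alpha} and $1/k\le\ln\frac k{k-1}\le1/\sqrt{k(k-1)}$, we get
\[
 \frac{(1-1/k)^2}{\ln k}-\frac1k\ \le\ \alpha_k\ \le\
 f(k):=\frac{(1-1/k)^{3/2}}{\ln k}-\frac1k.
\]
Since $(k-1)^2>k\ln k$ for $k\ge3$, the first two claims follow. Rounded to four
places, the first values are
\begin{center}\small
\begin{tabular}{c|cccccccccc}
$k$&2&3&4&5&6&7&8&9&10&11\\\hline
$\alpha_k$&0&.1588&.2169&.2437&.2573&.2645&.2683&.2701&.2706&.2704
\end{tabular}
\end{center}
Furthermore, $x^2f'(x)\le1+3/(2\ln x)-x(1-1/x)^{3/2}/\ln^2x$. The right-hand
side decreases for $x\ge12$ and is below $1.61-1.70$ at $x=12$. Thus
$\alpha_k\le f(12)<0.27<\alpha_{10}$ for all $k\ge12$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

\subsection{Label Length}

The following bounds apply to all schemes, whether or not they number the
elements. The reason is that a sampler for $n=1$ partitions the space of hash
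functions according to the PE that selects an element.

\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $\beta$, such that the following
holds for all $p\ge3$ and $M\ge C$.
\begin{enumerate}
\item[(a)] A scheme that is correct for $n=1$ on all balanced inputs has mean
 label length at least $\alpha_p\log M-C$ on one of them.
\item[(b)] Let $n\ge1$ be such that $k=p-\ceil{(n-1)/\floor M}\ge3$. A scheme
 that is correct for this $n$ on all balanced inputs has mean label length at
 least $\frac{k\alpha_k}{p\rho_k}\log M-C$ on one of them.
\item[(c)] If a scheme is correct for $n=1$ on all inputs, then on some input
 some PE has expected label length at least $\alpha_{\min\{p,10\}}\log N-C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start from an input $(\ell_1,\ldots,\ell_p)$ and integers $k\ge3$, $t\ge0$
with $\ell_1,\ldots,\ell_k>t$ and $\sum_{i>k}\ell_i\ge n-1$. A random input $L$
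is obtained by adding to the first $k$ sizes a uniform vector from $(-t..t)^k$
with sum zero. Put $V=2t+1$. A sum of independent, symmetric, unimodal integer
variables has a mode at zero. So there are at least $V^k/(2kt+1)$ such vectors,
and the entropy of $L$ satisfies
\begin{equation}\label{eq:HL}
 H(L)\ge(k-1)\log V-\log k.
\end{equation}

Fix $g$ such that the scheme is correct on all these inputs. Let $b_i$ be the
expected length of $a_i$ for the random input. Let $J=\{i>k:\ell_i>0\}$ and
$Y=(a_i)_{i\in J}$. As labels are self-delimiting,
\begin{equation}\label{eq:Hi}
 H(L_i,a_i)\le\log V+b_i\quad\text{for }i\le k,
 \qquad\text{and}\qquad H(Y)\le\sum_{i\in J}b_i.
\end{equation}

Condition on a value of $Y$. The behavior of PEs $k+1,\ldots,p$ is then a fixed
function of $h$. Let $\Omega$ be the set of $h$ for which they select exactly
$n-1$ elements in total. It has positive probability. For $i\le k$, let $S_i$ be
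the set of $h\in\Omega$ for which PE $i$ selects an element. This set is a
function of $(L_i,a_i)$. By correctness, $S_1,\ldots,S_k$ partition $\Omega$ up
to null sets, and
\[
 \Pr[S_i\mid\Omega]=\frac{L_i}{\ell_1+\cdots+\ell_k}.
\]
Only finitely many sets occur as some $S_i$, and they cut $\Omega$ into finitely
many cells. After discarding the cells of probability zero,
$(S_1,\ldots,S_k)$ is a random partition of a finite set, and it determines
$L$. Lemma~\ref{lem:entropy} below, averaged over $Y$, gives
\[
 \sum_{i\le k}H(L_i,a_i)\ge\sum_{i\le k}H(S_i\mid Y)
 \ge\rho_kH(L\mid Y)\ge\rho_k\bigl(H(L)-H(Y)\bigr).
\]
With \eqref{eq:HL}, \eqref{eq:Hi}, and $(k-1)\rho_k-k=k\alpha_k$, we obtain
\begin{equation}\label{eq:lower}
 \sum_{i\le k}b_i+\rho_k\sum_{i\in J}b_i\ \ge\ k\alpha_k\log V-\rho_k\log k.
\end{equation}
This remains true after averaging over $g$.

For (a) and (b), take all $\ell_i\in\{\floor M,\ceil M\}$ and
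$t=\floor{(1-1/\beta)M}-1$. Then $M/\beta\le L_i\le(2-1/\beta)M\le\beta M$, and
$\log V\ge\log M-\Oh{1}$. For (a), we use $k=p$, so that $J$ is empty. For (b),
we use the stated $k$ and bound the left-hand side of \eqref{eq:lower} by
$\rho_k\sum_ib_i$. Dividing by $p$ and by $p\rho_k$, respectively, proves the
bounds for the random input, and thus for some input. For (c), let
$k=\min\{p,10\}$, leave PEs $k+1,\ldots,p$ empty, and choose the other
parameters as in (a) with $N/k$ in place of $M$. Again $J$ is empty, and we
divide \eqref{eq:lower} by $k$.
\end{proof}

\begin{lemma}\label{lem:entropy}
A random partition $(S_1,\ldots,S_k)$ of a finite set satisfies
$\sum_iH(S_i)\ge\rho_kH(S_1,\ldots,S_k)$.
\end{lemma}

\begin{proof}
This is the usual entropy form of \eqref{eq:iva}. Let $P_i$ be the distribution
of $S_i$ and take $f_i=P_i^{1/\rho_k}$. Then the products $\prod_if_i$ sum to at
most one over all partitions. By Gibbs' inequality,
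$H(S_1,\ldots,S_k)\le-\mathrm E[\log\prod_if_i(S_i)]=\sum_iH(S_i)/\rho_k$.
\end{proof}

Part~(b) shows that the difficulty is not specific to $n=1$. For $p\ge7$ and any
single $n\in1..\floor{N/2}$, we have $k\ge\floor{0.45p}\ge3$ once $M\ge11$, so
the mean length is $\Omega(\log M/\log p)-\Oh{1}$. If $p\to\infty$ and
$n=o(N)$, the factor in (b) is $(1-o(1))\alpha_p$. In this range, the leading
constant of Theorem~\ref{thm:mean} cannot be improved even for a single sample
size.

\subsection{Number of Intervals}

Unlike prefix sums, our numberings give a PE several intervals. For large $p$,
the next bound shows that the $\Oh{\log N/\log p}$ intervals of
Theorem~\ref{thm:main} are necessary up to a constant factor, even if we only
want mean length $\frac12\log M$.

\begin{theorem}\label{thm:intervals}
Let $p\ge3$ and let $M$ be sufficiently large in terms of $\beta$. A numbering
scheme for balanced inputs that gives each PE at most $m$ intervals has mean
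label length at least $(1-2/p)\log M-2m\log(p+1)-\Oh{1}$ on some balanced input.
\end{theorem}

\begin{proof}
Fix $g$ and take the random input from Theorem~\ref{thm:lower}(a). Let $\Pi$ list
the owners of the maximal intervals from left to right. It has at most $mp$
entries, so $H(\Pi)\le mp\log(p+1)$. Given $\Pi$, the boundaries between the
intervals determine $L$, and each boundary is determined by the set $A_i$ of
either of two different PEs. Shearer's inequality \citep{CGFS86} says that if a
family of index sets covers each coordinate of a random vector twice, then the
entropies of the corresponding projections sum to at least twice the entropy of
the vector. Hence
\[
 \sum_i(\log V+b_i)\ge\sum_iH(A_i\mid\Pi)\ge2H(L\mid\Pi)\ge2H(L)-2H(\Pi).
\]
Insert \eqref{eq:HL} with $k=p$, divide by $p$, and average over $g$.
\end{proof}

\section{Conclusions}\label{s:conclusion}

Exact sampling without communication does not require a PE to know its offset
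in the data. On balanced inputs, about $1/\ln p$ label bits per bit of the local
size are necessary and sufficient on average when $p$ is large. This amounts to
$\log e$ bits for every $\log p$ bits of the size, which is the familiar cost of
one key in a minimal perfect hash function. Since our schemes are numberings,
they can also pack $p$ objects of similar size into an array without gaps. If
the array has polynomial length, each object has a constant number of
fragments. With high probability, a reader who knows $g$ and the index and size
of an object finds them from a constant number of further bits.

The savings concern what each PE has to receive and keep in addition to $N$.
Our encoders still gather all sizes, so we do not claim to reduce the
communication of the setup as a whole. We also assume fully random hash
functions and have not implemented the schemes. As analyzed here, Dividers~E
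and~T need far more PEs than present machines have.

Three questions remain. For growing $p$ and balanced inputs, we know the leading
constant of the mean label length, but only the order of the longest label. For
growing $p$ and arbitrary inputs, the optimal mean length is open. Finally, for
fixed $p$ we do not know whether a scheme tailored to a single sample size
$n\ge2$ can beat the constant $\alpha_p$.

\end{document}
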